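# Counting the noise-resistant attractors of sparse Boolean networks with cooperative self-activation at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random bipartite network of genes and transcription factors of Hurry, Mozeika and Annibale, in which a factor needs all of its subunits and may regulate the genes that encode them. The dynamics does not in general obey detailed balance. We prove that a network of $N$ genes has exponentially many attractors, each with a lifetime exponential in $N$. This holds for any density $p>0$ of bidirectional links, any bias $b>0$ of these links towards activation, any fixed positive gene temperature, and weak noise in the factors. It requires a large connectivity, independent of $N$, and an activation threshold in a specified range. When the mean number $c$ of subunits is large, we find the entropy of attractors to leading order. It is $(\ln c)^2/c$ per gene for a fixed number of factors per gene, and tends to $\ln 2$ with $e^{c/2}$ factors per gene. When factors are numerous and have exactly $k\ge2$ subunits, the attractors carry asymptotically at least a fraction $g/(1+g)$ of the entropy of all profiles of the relevant density, where $g=(k-1)pb^2$. This fraction is exact for pure self-activation with noiseless factors. The main tool is a comparison of the irreversible dynamics with a reversible chain.

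## 1. Introduction

Since Kauffman [1], the attractors of a random Boolean network have served as a model of the cell types encoded by one genome. For this picture to work, attractors must be numerous and distinct, and they must survive noise in gene expression.

Bipartite models [2, 3] represent transcription factors (TFs) explicitly, as complexes assembled from the products of several genes. Hurry, Mozeika and Annibale [4] added bidirectional links, through which a TF regulates its own subunits. Their numerical results led them to propose that self-regulation and cooperativity together sustain a diverse set of cell types. They asked how many attractors there are, how these relate to the realised network, and how ergodicity breaking can be established without detailed balance. They also observed that noise in the TFs removed the multiplicity.

Noise is the central difficulty. Without it, a gene that activates itself stores a bit, and many such genes give exponentially many fixed points. With it, each isolated switch forgets in a time independent of the number $N$ of genes. A lifetime that grows with $N$ requires the network to correct its errors collectively.

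Earlier counts concern deterministic dynamics. They include the mean number of fixed points of partially symmetric spin glasses [5] and its moments in sparse directed Boolean networks [6]. The closest rigorous results we know establish configurations with a uniform stability margin for symmetric pair interactions [7, 8]. Networks can also be designed to have many robust states, as in Taylor's memories [9] and in recent asymmetric and conjunctive constructions [10, 11]. We know of no earlier proof that the random model of [4] has long-lived multiple attractors at positive noise.

We give such a proof in two regimes of large connectivity, for feedback biased towards activation and thresholds in a specified range. We also count the attractors to leading order, in the second regime only for pure self-activation with noiseless TFs. The attractors we construct are sets of genes whose assembled TFs return slightly more feedback than is typical for sets of that size. The surplus reaches the expressed genes but not the silent ones, and this difference corrects errors.

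Section 2 defines the model. Section 3 develops the comparison method, which builds on Peretto's equilibrium for parallel dynamics [12]. We combine it with the second moment and planting techniques of [13, 14]. Sections 4 and 5 treat large complexes and complexes of fixed size, and Section 6 treats networks without bidirectional links. A discussion follows, and technical estimates are in the appendices.

## 2. Model definitions

There are $N$ genes and $P=\lfloor\alpha N\rfloor$ independently drawn TFs. TF $\mu$ has a set $\partial_\mu$ of subunits and acts on gene $i$ with weight $\xi_i^\mu$. Given $\partial_\mu$, the weights are independent and distributed as in [4]:

- If $i\in\partial_\mu$, then $\xi_i^\mu=\pm1$ with probability $p(1\pm b)/2$, and is zero otherwise.
- If $i\notin\partial_\mu$, then $\xi_i^\mu=\pm1/d$ with probability $d(1\pm a)/2N$, and is zero otherwise. For $d=0$ there are no such links.

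A *profile* is the set $S$ of expressed genes, and distances between profiles are Hamming distances. TF $\mu$ is *assembled* if $\partial_\mu\subset S$.

Put $\phi_\beta(x)=1/(1+e^{-\beta x})$. In one time step, each TF with $j$ silent subunits becomes active ($\tau_\mu=1$) with probability $\phi_{\hat\beta}(\epsilon-j)$. Each gene is then expressed with probability
$$\phi_\beta\Big(\sum_\mu\xi_i^\mu\tau_\mu-\theta\Big).$$
Updates within a layer are independent. The case $\hat\beta=\infty$ is AND logic. The activation threshold $\theta$ is $-\vartheta_i$ in the notation of [4], where simultaneous updating of both layers gives two interleaved copies of this chain.

**Definition.** A profile $S$ is an *attractor at resolution $f$* if, from every initial profile within distance $f^2N$ of $S$, the chain stays within distance $2fN$ of $S$ up to time $e^{fN}$ with probability at least $1-e^{-fN}$. We write $\mathcal N$ for the largest number of attractors at pairwise distances greater than $4fN$.

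Thus $\mathcal N$ counts disjoint regions that trap the noisy dynamics for exponentially long times.

Fix $p,b\in(0,1]$, $d\ge0$, $a\in[-1,1]$, $\epsilon\in(0,1)$ and $\beta\in(0,\infty)$. We consider two regimes.

**Regime I (large complexes).** Each gene belongs to $\partial_\mu$ independently with probability $c/N$, which is the ensemble of [4]. We let $c\to\infty$, with $\alpha_0\le\alpha\le e^{c/2}$ for a fixed $\alpha_0>0$, and
$$\ln c\ll\theta\le c^{o(1)},\qquad u=\frac{\ln(\alpha c)}{c},\qquad f=\frac1{c\theta}.$$

**Regime II (complexes of fixed size).** The set $\partial_\mu$ is a uniformly chosen set of $k\ge2$ genes. We fix $k$ and let $\alpha\to\infty$, with
$$\ln\alpha\ll\theta\le\alpha^{o(1)},\qquad u=\Big(\frac{2\theta}{\alpha kpb}\Big)^{1/(k-1)},\qquad f=\frac u\theta .$$

To leading order, $u$ will be the density of silent genes in Regime I and of expressed genes in Regime II.

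The limit $N\to\infty$ is always taken first, so the networks are sparse. "With high probability" (whp) refers to this limit. The symbols $o(\cdot)$, $O(\cdot)$ and $\ll$ refer to the subsequent limit in $c$ or $\alpha$, and all statements assume that this parameter is large enough. Constants $C$ depend only on the fixed parameters. We omit immaterial integer parts.

Let $H(x)=-x\ln x-(1-x)\ln(1-x)$, and set
$$q=\lfloor fN\rfloor,\quad \ell=\ln\frac1f,\quad \ell'=\ln\frac{1+\alpha}f,\quad \sigma^2=\frac{2\theta}b,\quad \Gamma=\sigma\sqrt{2\ell}.$$
In both regimes
$$\ln\theta\ll\ell\ll\Gamma\ll\theta,\qquad f\theta\ll1,\qquad H(4f)\ll H(u).\tag{1}$$
Except in Section 6, we assume that the TF noise is weak, in the sense that
$$\frac{(7+22\beta)\,\ell'}{\min(\epsilon,1-\epsilon)}\le\hat\beta\le\infty.\tag{2}$$

## 3. Comparison method for bipartite systems with parallel dynamics

### 3.1. A reversible upper bound

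Self-activation makes different genes relax on very different time scales, so an argument that corrects most errors at every step is not available. The next lemma is insensitive to these time scales. For a set $x$, write $x_i=\mathbf 1\{i\in x\}$ and $r(x)=\sum_{i\in x}r_i$.

**Lemma 1.** *Let $x(t)$ be random subsets of a finite set. Suppose that, given the past, $x(t+1)$ is stochastically dominated by the product measure with marginals*
$$\phi_1\big(-r_i+K_ix_i(t)+n_i(x(t))\big),\tag{3}$$
*where $r_i,K_i\ge0$ and the functions $n_i\ge0$ are increasing. Put*
$$A(x,y)=\sum_{i\in y}n_i(x),\qquad \Delta_i=\min(r_i,\,2r_i-K_i).$$
*Let $\mathcal D$ be a nonempty family closed under taking subsets, with $A\le B$ on $\mathcal D\times\mathcal D$. If $\Pr(x(0)=x)\le Re^{-r(x)}$ for all $x$, then*
$$\Pr\big(x(t)\notin\mathcal D\text{ for some }t\le T\big)\le(T+1)R\,\Phi,\qquad \Phi=\sum_{x\in\mathcal D,\;y\notin\mathcal D}e^{-\Delta(y)+A(x,y)+B}.$$

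*Proof.* Define
$$Q(x,y)=\exp\big[-r(x)-r(y)+K(x\cap y)+A(x,y)+\min\{A(y,x),B\}\big]$$
and $\nu(x)=\sum_yQ(x,y)$. Let $z(t)$ be the Markov chain with kernel $Q(x,y)/\nu(x)$ and $z(0)=x(0)$.

This kernel is the product measure (3) at $x$, reweighted by $\exp\min\{A(y,x),B\}$. The weight is increasing in $y$, so by Harris's inequality [15] the kernel dominates that product measure. The product measure is itself increasing in $x$. We can therefore couple the processes so that $x(t)\subset z(t)$ for all $t$. It suffices to bound the probability that $z$ leaves $\mathcal D$.

Kill $z$ when it leaves $\mathcal D$. Since $Q$ is symmetric on $\mathcal D\times\mathcal D$,
$$\sum_{x\in\mathcal D}Q(x,y)\le\nu(y)\qquad(y\in\mathcal D).$$
The initial law is at most $R\nu$, because $\nu(x)\ge Q(x,\emptyset)\ge e^{-r(x)}$. By induction, the law of the surviving chain is at most $R\nu$ at all times. The probability of being killed at any given step is thus at most
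$$R\sum_{x\in\mathcal D,\,y\notin\mathcal D}Q(x,y)\le R\Phi.$$
The terms of $\Phi$ with $x=\emptyset$ also give $\Pr(z(0)\notin\mathcal D)\le R\Phi$. ∎

### 3.2. A criterion for attractors

Given a profile $S$, put $s_i=\mathbf 1\{i\in S\}$ and
$$K_i=\sum_{\mu:\,i\in\partial_\mu}\xi_i^\mu\,\mathbf 1\{\partial_\mu\setminus i\subset S\},\qquad h_i=\sum_{\mu:\,i\notin\partial_\mu}\xi_i^\mu\,\mathbf 1\{\partial_\mu\subset S\}.$$
If the other genes agree with $S$ and no TF errs, the field on gene $i$ is $h_i+K_is_i(t)-\theta$. So $K_i$ is a self-interaction whose strength is set by the rest of the profile.

For small $h_i$, the gene switches on at rate about $e^{-\beta\theta}$ and off at rate about $e^{-\beta(K_i-\theta)}$. These rates balance at $K_i=2\theta$. We call gene $i$ *$\Delta$-restored* if
$$|h_i|\le\Delta,\qquad 3\Delta\le(2s_i-1)(K_i-2\theta)\le\theta .$$

For a set $X$ of genes and a set $E$ of TFs, define
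$$n_i(X,E)=\sum_\mu|\xi_i^\mu|\;\mathbf 1\big\{\mu\in E,\ \text{or }\partial_\mu\setminus i\text{ meets }X\text{ and lies in }S\cup X\big\}.$$
This is increasing in $X$ and $E$. If all flipped genes lie in $X$ and all erring TFs lie in $E$, the field on $i$ differs from $h_i+K_is_i(t)-\theta$ by at most $n_i(X,E)$.

**Lemma 2.** *Let $\Delta\gg\ell$. A profile $S$ is an attractor if both of the following hold.*

*(C1) All but at most $q$ genes are $\Delta$-restored.*

*(C2) $\sum_{i\in Y}n_i(X,E)\le11q\ell$ whenever $|X|\le2q$, $|Y|=q$ and $|E|\le q\ell/\ell'$.*

*Proof.* Put $C_1=6+22\beta$. By (2), the TF errors at each step can be placed inside a set of independent marks, each present with probability $\phi_1(-(C_1+1)\ell')$.

Apply Lemma 1 to the set of restored genes together with all TFs. Let $x(t)$ consist of the restored genes that differ from $S$ and the TFs marked for the next update. Denote the two parts of a set $x$ by $x_G$ and $x_T$.

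For a TF, take $r_\mu=(C_1+1)\ell'$ and $K_\mu=n_\mu=0$. For a restored gene, the three quantities in (3) are
$$\beta(2s_i-1)(h_i+K_is_i-\theta),\qquad \beta K_i,\qquad \beta\, n_i(x_G\cup X_0,\,x_T),$$
where $X_0$ is the set of unrestored genes. The definition of a restored gene gives $K_i\ge0$, $r_i\le3\beta\theta$ and $\Delta_i\ge\beta\Delta$. For an initial profile within $f^2N$ of $S$, we may take $R=e^{3\beta\theta f^2N}\le e^{fN}$.

Let $\mathcal D=\{|x_G|\le q,\ |x_T|\le q\ell/\ell'\}$. There are at most $e^{2q\ell}$ choices of $x_G$ and $e^{3q\ell}$ choices of $x_T$. By (C2), we may take $B=11\beta q\ell$. Averaging (C2) over subsets of size $q$ gives
$$A(x,y)\le11\beta\ell\,(q+|y_G|)\qquad(x\in\mathcal D).$$
Every $y\notin\mathcal D$ satisfies $\ell|y_G|+\ell'|y_T|\ge q\ell$. We may therefore multiply each term of $\Phi$ by $\exp[C_1(\ell|y_G|+\ell'|y_T|-q\ell)]$ and sum over all $y$. This gives
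$$\Phi\le e^{-q\ell}\big(1+e^{-\beta\Delta+(11\beta+C_1)\ell}\big)^N\big(1+e^{-\ell'}\big)^P\le e^{-q\ell+2fN}.$$
Since $\ell$ is large, $(e^{fN}+1)R\Phi\le e^{-fN}$. While $x(t)\in\mathcal D$, the distance from $S$ is at most $2q$. ∎

### 3.3. Planted networks

To find profiles satisfying the criterion, we first bias the network in favour of a given $S$. Let $\psi_\mu(S)$ be a function of the subunits and weights of TF $\mu$, the same for each $\mu$. We require it to be invariant under permutations of genes that preserve $S$, to vanish unless $\partial_\mu\subset S$, and to satisfy $\sup|\psi_\mu|=o(1)$.

The *planted law* $\Pr_S$ has density
$$L_S=\prod_\mu\frac{e^{\psi_\mu(S)}}{\mathbb E\,e^{\psi_\mu(S)}}.$$
Under it, the TFs are still independent. The planted mean of $K_i$ takes one value $\kappa_{\rm on}$ on $S$ and another value $\kappa_{\rm off}$ outside $S$. Write $\pi=\Pr(\partial_\mu\subset S)$.

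**Lemma 3.** *Fix $\delta\in(0,1/2]$. Suppose that*
$$\kappa_{\rm off}=2\theta-(1+2\delta+o(1))\Gamma,\qquad \kappa_{\rm on}=2\theta+\begin{cases}(1+2\delta+o(1))\Gamma&\text{in Regime I},\\ (2\delta+o(1))\Gamma&\text{in Regime II}.\end{cases}$$
*Then $\Pr_S(S\text{ is not an attractor})\le e^{-2fN}$.*

The next lemma transfers this conclusion to the original ensemble.

**Lemma 4.** *Let $\mathcal F$ be a family of profiles of equal size, and let $G_S$ be events with $\Pr_S(G_S^c)\le e^{-fN}$. Let $I,D,v>0$ be independent of $N$, with $D\le v$ and $Dv\le f^2/64$. Put $W_S=\min(L_S,e^{IN})$. Suppose that $\Pr_S(L_S\le e^{IN})\ge1/2$ for all $S\in\mathcal F$, and that*
$$\ln|\mathcal F|+eP\pi\le vN,\qquad \frac1{|\mathcal F|^2}\sum_{S,S'\in\mathcal F}\mathbb E\,W_SW_{S'}\le e^{DN}.$$
*Then whp $G_S$ holds for at least $|\mathcal F|e^{-(I+f)N}$ profiles $S\in\mathcal F$.*

These lemmas are proved in Appendices A and B.

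## 4. Nonlinear model with large complexes

**Theorem 1.** *In Regime I, under (2), the following hold whp.*

*(i) The entropy of attractors is*
$$\frac1N\ln\mathcal N=(1+o(1))\,H\!\Big(\frac{\ln(\alpha c)}c\Big).$$
*It is $(1+o(1))(\ln c)^2/c$ for fixed $\alpha$, and $\ln2-o(1)$ for $\alpha=e^{c/2}$.*

*(ii) This entropy is attained by a family of attractors, each with $(1+o(1))uN$ silent genes. Two independent uniform members of the family share, whp, a fraction $u+o(1)$ of their silent genes and a fraction $o(1)$ of their assembled TFs.*

*(iii) Fix $\zeta\in(0,1]$ and a target profile with $uN$ silent genes, chosen independently of the network. Some attractor lies within distance $3\zeta uN$ of the target.*

The overlap in (ii) is that of unrelated profiles. As in the random energy limit of multi-spin models [16], distant profiles depend on almost disjoint sets of interactions.

### 4.1. Existence and diversity

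Define $m$, $\eta$, $y$ and $n$ by
$$mcpb=2\theta-2\Gamma,\qquad 1+\eta=\frac{\theta+\Gamma}{\theta-\Gamma},\qquad y=\ln\frac\alpha m,\qquad n=\frac{yN}c.$$
Then $y=(1-o(1))\ln(\alpha c)$, $n\le uN$, and
$$\eta^2m=O(\ell/c)\ll H(u).\tag{4}$$

For a profile with $n$ silent genes, $\alpha\pi\to m$ as $N\to\infty$. We plant it with
$$e^{\psi_\mu(S)}=1+\eta\,\mathbf 1\{\partial_\mu\subset S\}.$$
The TFs counted in $K_i$ are assembled when $i\in S$, and unassembled when $i\notin S$. Hence, as $N\to\infty$,
$$\kappa_{\rm off}\to\frac{2\theta-2\Gamma}{1+\eta\pi},\qquad \kappa_{\rm on}\to\frac{2\theta+2\Gamma}{1+\eta\pi}.$$
Since $\theta\eta\pi=o(\Gamma)$, Lemma 3 applies with $\delta=1/2$.

Let $G_S$ be the event that $S$ is an attractor and assembles at least $mN/2$ TFs. The second condition fails with planted probability at most $e^{-mN/10}$, and $m\gg f$. Thus $\Pr_S(G_S^c)\le e^{-fN}$.

Choose $(1-\zeta)n$ silent genes of the target. Let $\mathcal F$ consist of the profiles in which these genes and exactly $\zeta n$ others are silent. For two such profiles, put $\pi'=\Pr(\partial_\mu\subset S\cap S')$. Then
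$$\mathbb E\,L_SL_{S'}=\Big(1+\frac{\eta^2(\pi'-\pi^2)}{(1+\eta\pi)^2}\Big)^P\le e^{P\eta^2\pi'}.\tag{5}$$
Taking $S'=S$ and using Markov's inequality under $\Pr_S$, we may set $I=2\eta^2m$.

Now draw $S$ and $S'$ independently from $\mathcal F$. There are two cases.

- If they share at most three quarters of their $\zeta n$ freely chosen silent genes, then $\pi'\le\pi e^{-\zeta y/4}$.
- They share more with probability at most $\exp[-\zeta n\,\mathrm{KL}(\tfrac34\|u)]$, by Hoeffding's bound for sampling without replacement [17]. Here KL is the Bernoulli relative entropy. Since $u\le0.6$, this is at most $e^{-\zeta H(u)N/C}$. By (4) and (5), these pairs contribute at most $1$ to the second moment.

The second moment condition of Lemma 4 therefore holds with $D=2\eta^2me^{-\zeta y/4}$. We may take $v=H(u)+3m\le y\,c^{-1+o(1)}$. Since $y\ge(1-o(1))\ln c$,
$$Dv\le c^{-2+o(1)}\,y\,e^{-\zeta y/4}\ll f^2.$$
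Lemma 4 gives at least $|\mathcal F|e^{-o(H(u))N}$ attractors in $\mathcal F$. Each lies within $(2\zeta+o(1))uN$ of the target, which proves (iii).

Take $\zeta=1$, so that $|\mathcal F|=\binom Nn$. Select these attractors greedily at pairwise distances above $4fN$. This loses a factor of at most $e^{H(4f)N}$. By (1), the resulting family $\mathcal A$ has size $\binom Nne^{-o(H(u))N}$. This proves the lower bound in (i).

For (ii), fix $\delta>0$ and $S\in\mathcal A$. By Hoeffding's bound, the profiles in $\mathcal F$ that share with $S$ a fraction of silent genes outside $[u-\delta,u+\delta]$ number at most $\binom Nne^{-c_\delta H(u)N}$, for some $c_\delta>0$. This is a vanishing fraction of $|\mathcal A|$.

In particular, at least $5n/4$ genes are silent in one or other member of a typical pair. For a given set of $5n/4$ genes, the probability that $\delta mN$ TFs avoid it is at most
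$$\big(3e^{-y/4}/\delta\big)^{\delta mN}\le e^{-\delta myN/5}.$$
There are at most $e^{Cu\ell N}$ such sets, and $my$ is of order $u\theta\gg u\ell$. So whp every typical pair shares fewer than $\delta mN$ assembled TFs. Each member assembles at least $mN/2$, which proves (ii).

### 4.2. The matching upper bound

Fix $\delta>0$. Let $S$ have silent fraction $x$, with $\min(x,1-x)\ge(1+\delta)u$. If $S$ is an attractor, then with probability at least $1/2$, half of its genes are still expressed after one step. We bound the probability of this event, averaged over the network.

Put $w_\mu=\sum_{i\in S}|\xi_i^\mu|$ and $V=\sum_\mu\tau_\mu w_\mu$. If $V<\theta|S|/8$, then fewer than $|S|/4$ genes of $S$ receive an input above $\theta/2$. Given such $\tau$, the event has probability at most $2^{|S|}e^{-\beta\theta|S|/8}$.

It remains to bound $V$. A TF with $j$ silent subunits is active with probability at most $z^j$, where $z=e^{-\hat\beta(1-\epsilon)}=o(1)$. The number $j$ is independent of $w_\mu$. For $0<\lambda\le1$, it follows that
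$$\mathbb E\,\tau_\mu e^{\lambda w_\mu}\le\exp[-cx(1-z)+Cc\lambda].$$
Choose $\lambda=\delta'x$, with $\delta'>0$ small in terms of $\delta$. The right side is then at most $e^{-cu}=1/(\alpha c)$. Therefore
$$\Pr(V\ge\theta|S|/8)\le\exp\big[N/c-\delta'\theta x(1-x)N/8\big].$$

There are at most $e^{Cx(1-x)N\ln c}$ profiles with silent fraction $x$. Since $\theta\gg\ln c$ and $x(1-x)\ge1/c$, whp none of them is an attractor, for any such $x$. By concavity of $H$, the remaining profiles number at most $e^{(1+\delta+o(1))H(u)N}$. As $\delta$ is arbitrary, Theorem 1 follows. ∎

## 5. Nonlinear model with complexes of fixed size

When there are enough TFs, dimers already suffice, however small $p$ is.

**Theorem 2.** *In Regime II, under (2), put $g=(k-1)pb^2$. Whp*
$$\frac1N\ln\mathcal N\ge\Big(\frac g{1+g}-o(1)\Big)H(u).$$
*If $b=1$, $d=0$ and $\hat\beta=\infty$, then whp*
$$\frac1N\ln\mathcal N=\Big(\frac{(k-1)p}{1+(k-1)p}+o(1)\Big)H(u).$$

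We prove the lower bound here and the upper bound in Appendix C.

*Proof of the lower bound.* In this regime $H(u)=(1+o(1))u\ell$. At density $x$, the unplanted mean of $K_i$ tends to $\kappa(x)=\alpha kpb\,x^{k-1}$, and $\kappa(u)=2\theta$.

Let $\Xi_\mu=\sum_{i\in\partial_\mu}\xi_i^\mu$ be the total feedback of TF $\mu$. Then
$$\mathbb E\,\Xi_\mu=kpb,\qquad \mathbb E\,\Xi_\mu^2=kp(1+g).\tag{6}$$
The factor $1+g$ arises because one TF can support several of its subunits at once.

Fix a small $\delta>0$ such that $\chi=(1+4\delta)^2/(1+g)<1$. Define $u_*=(1-o(1))u$ by $\kappa(u_*)=2\theta-(1+2\delta)\Gamma$. Let $\mathcal F$ contain all profiles of size $u_*N$, and plant with
$$\psi_\mu(S)=t\,\Xi_\mu\mathbf 1\{\partial_\mu\subset S\},\qquad t=\frac{(1+4\delta)\Gamma}{\sigma^2(1+g)}=o(1).$$
Expanding in $t$ and using (6),
$$\kappa_{\rm off}=\kappa(u_*)+o(\Gamma),\qquad \kappa_{\rm on}=\kappa(u_*)+t\sigma^2(1+g)+o(\Gamma)=2\theta+(2\delta+o(1))\Gamma.$$
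So Lemma 3 applies.

The same expansion gives $N^{-1}\mathbb E_S\ln L_S=(\chi+o(1))u\ell$. By the law of large numbers, we may take $I=(\chi+o(1))u\ell$ in Lemma 4.

Consider two profiles with $|S\cap S'|=\omega|S|$, and put $w=\Pr(\partial_\mu\subset S\cap S')/\pi\le\omega^2$. The covariance of $e^{\psi_\mu(S)}$ and $e^{\psi_\mu(S')}$ is at most $w\pi\,\mathbb E(e^{t\Xi_\mu}-1)^2$. Hence
$$\ln\mathbb E\,W_SW_{S'}\le\ln\mathbb E\,L_SL_{S'}\le(2+o(1))\,\omega^2IN.\tag{7}$$

For large overlaps we use the truncation. For $r\in[1/2,1]$ we have $W_S\le L_S^re^{(1-r)IN}$. A second-order expansion in $t$ gives, uniformly in $r$ and $w$,
$$\ln\mathbb E\,(L_SL_{S'})^r=\big[2r^2(1+w)-2r+o(1)\big]IN.$$
Taking $r=1/(1+w)$, we obtain
$$\ln\mathbb E\,W_SW_{S'}\le\Big[\frac{2w}{1+w}+o(1)\Big]IN\le(\omega+o(1))IN.\tag{8}$$
Using (7) for $\omega\le1/4$ and (8) for $\omega>1/4$ gives, for all $\omega$,
$$\ln\mathbb E\,W_SW_{S'}\le(\chi+o(1))\,\omega u\ell N.$$

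Put $\gamma=(1-\chi)/2$. A uniformly chosen pair has overlap $\omega$ with probability at most $(eu/\omega)^{\omega|S|}$. For $\omega\ge u^\gamma$, this is at most
$$\exp[-(1-\gamma-o(1))\,\omega u\ell N].$$
Since $1-\gamma>\chi$, these overlaps together contribute at most $N$ to the second moment. By (7), the smaller overlaps contribute at most $\exp(3u^{2\gamma}IN)$.

We may thus take $D=4u^{2\gamma}I$ and $v=Cu\theta$. Then $Dv=u^{2+2\gamma-o(1)}\ll f^2$. Lemma 4 and greedy selection give
$$N^{-1}\ln\mathcal N\ge(1-\chi-o(1))H(u).$$
Letting $\delta\to0$ proves the bound. ∎

## 6. Networks without bidirectional links

The entropies found above depend on self-regulation.

**Proposition 3.** *Let $p=0$, with either law of $\partial_\mu$ and any fixed values of the other parameters. For every $f<1/4$, whp at most $N^2e^{H(2f)N}$ profiles are attractors at resolution $f$.*

Up to a polynomial factor, this is the volume of a single ball of radius $2fN$. At the resolutions used in Theorems 1 and 2, the entropy $H(2f)$ is negligible compared with the entropies found there.

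*Proof.* Modify the ensemble so that subunits receive unidirectional links in the same way as other genes. The density of the original law with respect to the modified one is at most $(1-d/N)^{-\sum_\mu|\partial_\mu|}$, which is bounded whp. It therefore suffices to treat the modified ensemble.

There, the weights are independent of the TF activities. Averaged over the network, the next profile has an exchangeable law, so $\Pr(S\to S')\le\binom N{|S'|}^{-1}$. Summing over all pairs at distance at most $2fN$ gives at most $(N+1)e^{H(2f)N}$. Before averaging, each attractor contributes at least $1/2$ to this sum. Markov's inequality finishes the proof. ∎

## 7. Discussion

In the two regimes studied, a random and untrained gene regulatory network stores a number of bits proportional to $N$, for a time exponential in $N$, with noise in both layers. Thus the loss of multiplicity under TF noise seen in [4] is not a general property of the model.

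Theorem 2 makes precise the proposal that cooperativity and self-regulation act in combination. For pure self-activation with noiseless TFs, the fraction of the entropy $H(u)$ carried by attractors depends on the two ingredients only through the product $(k-1)p$. With large complexes, Theorem 1 shows that the whole of $H(u)$ is attained and that a prescribed profile of the right density has an attractor nearby.

Lemma 1 uses no symmetry of the interactions. It may therefore help with other irreversible systems whose sites relax at very different rates.

The results have definite limits. They need large connectivity and thresholds, so single-gene error rates are small, although positive and independent of $N$. The parameters simulated in [4], with $c=1$ and thresholds near zero, are not covered. Neither is feedback with $b\le0$.

The overlap in Theorem 1(ii) is concentrated on one value, as in those simulations, but it refers to attractors sampled uniformly from our family. We have not determined their stationary weights, or whether random initial conditions reach them. Hardness results for finding stable states of spin glasses [18] suggest that reaching them may require an external signal.

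## Appendix A. Fields in the planted network

We prove Lemma 3. The planted density of one TF is $1+o(1)$, and $b>0$ is fixed. The hypotheses therefore imply that the expected number of nonzero terms in $K_i$ is $(1+o(1))\sigma^2$. It follows that $\alpha c\pi=O(\theta)$ in Regime I and $|S|=(1+o(1))uN$ in Regime II. In both cases $\alpha\pi=o(1)$.

**A two-link estimate.** Let $|X|\le2q$ and $|Y|\le q$, and put $w_Y=\sum_{i\in Y}|\xi_i^\mu|$. For distinct $i\in Y$ and $j\in X$, we claim that
$$\mathbb E_S\,e^{w_Y}\le C,\qquad P\,\mathbb E_S\Big[e^{w_Y}\mathbf 1\{\xi_i^\mu\ne0,\ j\in\partial_\mu,\ \partial_\mu\setminus i\subset S\cup X\}\Big]\le\frac Cq.\tag{A.1}$$
At the cost of a factor $2$, we may compute without planting.

In Regime I the expectations factorise over genes. The first is $e^{O(cf)}$. The second expression is at most
$$C\alpha N(c/N)^2\pi e^{O(cf)}\le Cc\theta/N\le C/q.$$

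In Regime II, the conditional mean of $e^{w_Y}$ given $\partial_\mu$ and $\xi_i^\mu$ is bounded. Separating the cases $i\in\partial_\mu$ and $i\notin\partial_\mu$ bounds the second expression by
$$C\alpha\,(u^{k-2}+du^{k-1})/N\le C\theta/(uN)\le C/q.$$

**Condition (C2).** Fix $X$, $Y$ and $E$. Each TF contributes at most $w_Y$ to $\sum_{i\in Y}n_i(X,E)$. A TF outside $E$ contributes only if the event in (A.1) occurs for one of at most $2q^2$ pairs $(i,j)$. By independence,
$$\mathbb E_S\exp\sum_{i\in Y}n_i(X,E)\le C^{|E|}e^{2Cq}=e^{O(q)}.$$
There are at most $e^{9q\ell}$ triples $(X,Y,E)$. Hence (C2) fails with probability at most $e^{-q\ell}$.

**Condition (C1).** Fix $Y$ of size $q/5$, and write $\sum_{i\in Y}K_i=\sum_\mu Z_\mu$ as a sum over TFs. For $\lambda=o(1)$,
$$\ln\mathbb E_S\,e^{\lambda\sum_\mu(Z_\mu-\mathbb E_SZ_\mu)}\le\frac{\lambda^2}2P\,\mathbb E_S\big[Z_\mu^2e^{|\lambda Z_\mu|}\big]\le(1+o(1))\frac{\lambda^2\sigma^2}2|Y|.$$
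For the last step, the event $|Z_\mu|=1$ contributes at most $(1+o(1))\sigma^2|Y|$ to $P\,\mathbb E_S[\cdots]$. The event $|Z_\mu|\ge2$ contributes $O(|Y|)$, by (A.1) with $X=Y$.

Take $\lambda=\pm x\Gamma/\sigma^2$ for a fixed $x>0$. The probability that all $K_i$, $i\in Y$, deviate from their means by at least $x\Gamma$ in a given direction is then at most
$$\exp[-(x^2-o(1))\,\ell|Y|].$$

There are at most $e^{(1+o(1))\ell|Y|}$ sets $Y$, so a union bound applies with $x=1+\delta$. In Regime II, the subsets $Y\subset S$ number only $(C\theta)^{|Y|}=e^{o(\ell)|Y|}$. For expressed genes in that regime we can therefore take $x=\delta$.

For the unidirectional fields,
$$\ln\mathbb E_S\exp\sum_{i\in Y}|h_i|\le C\alpha\pi|Y|=o(|Y|).$$
A union bound shows that fewer than $q/5$ genes have $|h_i|>3\ell$.

We have five exceptional classes: two directions of deviation inside $S$, two outside $S$, and large $|h_i|$. Each has fewer than $q/5$ members, except with total probability at most $5e^{-\delta^2q\ell/10}$. Every other gene is $\Delta$-restored with $\Delta=\delta\Gamma/4\gg\ell$. Lemma 2 completes the proof. ∎

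## Appendix B. From planted to typical networks

We prove Lemma 4 using the exponential Efron–Stein inequality [19], which states the following. Let $F$ be a function of independent variables, and let $F^{(\mu)}$ be its value after variable $\mu$ is resampled. Put $V_+=\sum_\mu\mathbb E'(F-F^{(\mu)})_+^2$, where $\mathbb E'$ averages over the resampling. Then, for $\lambda,\rho>0$ with $\lambda\rho<1$,
$$\ln\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\frac{\lambda\rho}{1-\lambda\rho}\ln\mathbb E\,e^{\lambda V_+/\rho}.$$

Let $Z=|\mathcal F|^{-1}\sum_SW_S$ and $F=\ln Z$. The hypotheses give $\mathbb EZ\ge1/2$ and $\mathbb EZ^2\le e^{DN}$. By the Paley–Zygmund inequality,
$$\Pr(Z\ge1/4)\ge e^{-DN}/16.\tag{B.1}$$

Write $\langle\cdot\rangle$ for the average over $S$ with weights proportional to $W_S$. Let $J_\mu(S)$ and $J'_\mu(S)$ indicate that TF $\mu$ and its resampled copy are assembled. Since $|\psi_\mu|\le J_\mu/2$, Jensen's inequality gives
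$$F-F^{(\mu)}\le\tfrac12\langle J_\mu+J'_\mu\rangle\le1.$$
Hence $2V_+\le\max_S\sum_\mu J_\mu(S)+P\pi$. Bounding the exponential of the maximum by a sum over $S$,
$$\ln\mathbb E\,e^{2V_+}\le\ln|\mathcal F|+eP\pi\le vN.$$

With $\rho=\lambda/2$ and $\lambda\le1$, we obtain $\ln\mathbb E\,e^{\lambda(F-\mathbb EF)}\le\lambda^2vN$. Combining this with (B.1) at $\lambda=\sqrt{D/v}$ gives
$$\liminf_{N\to\infty}\frac{\mathbb EF}N\ge-2\sqrt{Dv}\ge-\frac f4.$$
Since $\operatorname{Var}F\le P$, whp $Z\ge e^{-fN/2}$.

The profiles for which $G_S$ fails contribute at most $e^{-fN}$ to $\mathbb EZ$, because $W_S\le L_S$. Whp they contribute at most $e^{-3fN/4}$ to $Z$. The other profiles then contribute at least $e^{-fN}$, and each contributes at most $e^{IN}/|\mathcal F|$. ∎

## Appendix C. Upper bound for pure self-activation

Let $b=1$, $d=0$ and $\hat\beta=\infty$ in Regime II, and fix a small $\delta>0$. We now display the dependence of $K_i(S)$ on the profile. It is nonnegative and increasing in $S$.

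Realise the dynamics with independent uniform variables $U_i(t)$ on $[0,1]$. Gene $i$ is expressed at time $t+1$ if
$$U_i(t)<\phi_\beta\big(s_i(t)K_i(S(t))-\theta\big).$$
Every silent gene switches on with the same probability $\lambda=\phi_\beta(-\theta)=o(1)$.

Start at an attractor $S$ and run for $T=\lfloor1/\lambda\rfloor$ steps. At each time, the expected number of silent genes in $S$ is at most $3fN$. In expectation, genes of $S$ therefore switch on at most $3fN$ times in total, and switch off at most $6fN$ times. This has two consequences.

**(a) There is a profile $S'$ within $2fN$ of $S$ such that**
$$\sum_{i\in S'}K_i(S')\ge2\theta|S'|-32uN.\tag{C.1}$$

At some step, the expected number of switch-offs in $S$ is at most $7\lambda fN$. Hence some $S'$ within $2fN$ of $S$ satisfies
$$\sum_{i\in S\cap S'}\phi_\beta(\theta-K_i(S'))\le14\lambda fN.$$
Each gene with $K_i(S')\le2\theta$ contributes at least $\lambda$. So all but $16fN$ genes of $S'$ have $K_i(S')>2\theta$. Since $\theta f=u$, (C.1) follows.

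**(b) There is a set $X\subset S$ with $|X|\le24fN$ such that**
$$\Omega(X)=\{i\notin S:\ K_i(S\setminus X)\ge2\theta\}$$
**has fewer than $\delta uN$ members.**

Call gene $i$ *lucky* if $U_i(t)<\lambda$ for some $t<T$ and $U_i(t)<1-\lambda$ for all $t<T$. Genes are lucky independently, with probability $e^{-1}-e^{-2}+o(1)>1/5$.

Suppose that (b) fails. There are at most $e^{H(24f)N}=e^{o(u)N}$ sets $X$. By a Chernoff bound, whp every $\Omega(X)$ then contains at least $\delta uN/6>2fN$ lucky genes.

Now let $X$ be the set of genes of $S$ that switch off during the run. With probability at least $3/4$, $|X|\le24fN$. By monotonicity of $K_i$, every lucky gene in $\Omega(X)$ is expressed at time $T$. The chain has then left the ball of radius $2fN$, a contradiction.

**Densities of attractors.** Define $u_1=(1-o(1))u$ by $\kappa(u_1)=2\theta-(1-\delta)\Gamma$. For a fixed profile $S_0$, each TF contributes to at most one $K_i(S_0)$ with $i\notin S_0$. These variables are multinomial counts. They are thus negatively associated, and Chernoff bounds apply to the number exceeding a given level [20]. Each is asymptotically Poisson with mean $\kappa(|S_0|/N)$.

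If $|S_0|=u_1N$, the Poisson moderate deviation estimate gives
$$\Pr(K_i(S_0)\ge2\theta)=e^{-((1-\delta)^2+o(1))\ell}\ge u^{1-\delta}.$$
If $|S_0|=2uN$, then $\kappa\ge4\theta$ and $\Pr(K_i(S_0)<2\theta)\le e^{-\theta/3}$.

There are $e^{O(u\ell)N}$ profiles of these sizes, and $u\ell\ll\min(u^{1-\delta},u\theta)$. Union bounds show that whp:

- for every $S_0$ of size $u_1N$, at least $4uN$ genes outside $S_0$ have $K_i(S_0)\ge2\theta$;
- for every $S_0$ of size $2uN$, all but $\delta uN$ genes outside $S_0$ have $K_i(S_0)\ge2\theta$.

Apply these facts to subsets of $S\setminus X$, with $X$ from (b). The first excludes $(u_1+24f)N<|S|\le3uN$. The second shows that $|S|>3uN$ forces $|S|\ge(1-2\delta u)N$. Profiles of this last kind number at most $e^{O(\delta)u\ell N}$.

**Counting the remaining attractors.** Each lies within $2fN$ of a profile $S'$ that satisfies (C.1) and has size $n'\le(u_1+26f)N$. Sizes below $\delta uN$ again contribute at most $e^{O(\delta)u\ell N}$ profiles.

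For the other sizes, $\kappa(n'/N)\le2\theta-(1-\delta)\Gamma+O(1)$. Moreover $\sum_{i\in S'}K_i(S')=\sum_\mu\Xi_\mu\mathbf 1\{\partial_\mu\subset S'\}$. By (6), for $0<t=o(1)$,
$$\ln\mathbb E\exp\Big[t\sum_{i\in S'}K_i(S')\Big]\le n'\Big[t\,\kappa(n'/N)+(1+o(1))\frac{t^2\sigma^2(1+g)}2\Big].$$
Take $t=(1-\delta)\Gamma/(\sigma^2(1+g))$. Then (C.1) has probability at most
$$\exp\Big[-\Big(\frac{(1-\delta)^2}{1+g}-o(1)\Big)\ell n'\Big].$$

There are $e^{(1+o(1))\ell n'}$ profiles of size $n'$. Summing over $n'$, multiplying by $e^{H(2f)N}$ and applying Markov's inequality gives, whp,
$$\frac1N\ln\mathcal N\le\Big(\frac g{1+g}+O(\delta)+o(1)\Big)u\ell .$$
Since $\delta$ is arbitrary, this completes the proof of Theorem 2. ∎

## References

[1] Kauffman S A 1969 *J. Theor. Biol.* **22** 437

[2] Hannam R, Kühn R and Annibale A 2019 *J. Phys. A: Math. Theor.* **52** 334002

[3] Torrisi G, Kühn R and Annibale A 2022 Uncovering the non-equilibrium stationary properties in sparse Boolean networks, arXiv:2202.06705

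[4] Hurry C J, Mozeika A and Annibale A 2022 Dynamics of sparse Boolean networks with multi-node and self-interactions, arXiv:2206.05228

[5] Gutfreund H, Reger J D and Young A P 1988 *J. Phys. A: Math. Gen.* **21** 2775

[6] Marcus S, Turner A M, Bunin G and Derrida B 2026 Fixed points of Boolean networks with sparse connections, arXiv:2603.01008

[7] Dandi Y, Gamarnik D and Zdeborová L 2023 Maximally-stable local optima in random graphs and spin glasses, arXiv:2305.03591

[8] Minzer D, Sah A and Sawhney M 2023 On perfectly friendly bisections of random graphs, arXiv:2305.03543

[9] Taylor M G 1968 *Bell Syst. Tech. J.* **47** 2299

[10] Kumar A, Khina A, Mallmann-Trenn F and Natale E 2026 Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks, arXiv:2605.24611

[11] Veliz-Cuba A and Wang Z 2026 A modular approach to achieve multistationarity using AND-gates, arXiv:2604.07124

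[12] Peretto P 1984 *Biol. Cybern.* **50** 51

[13] Frieze A M 1990 *Discrete Math.* **81** 171

[14] Achlioptas D and Coja-Oghlan A 2008 Algorithmic barriers from phase transitions, *Proc. 49th IEEE FOCS* p 793

[15] Harris T E 1960 *Proc. Camb. Phil. Soc.* **56** 13

[16] Derrida B 1981 *Phys. Rev. B* **24** 2613

[17] Hoeffding W 1963 *J. Am. Stat. Assoc.* **58** 13

[18] Huang B and Sellke M 2025 Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427

[19] Boucheron S, Lugosi G and Massart P 2003 *Ann. Probab.* **31** 1583

[20] Dubhashi D and Ranjan D 1998 *Random Struct. Algorithms* **13** 99
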